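\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsthm}
\usepackage{amssymb, amsmath}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb F}
\DeclareMathOperator*{\Ex}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\adv}{adv}
\DeclareMathOperator{\guess}{guess}
\DeclareMathOperator{\poly}{poly}
\newcommand{\bra}[1]{{\langle {#1}|}}
\newcommand{\ket}[1]{{|{#1}\rangle}}
\newcommand{\ketbra}[2]{{\ket{#1}{\bra{#2}}}}

\title{Computational Quantum Min-Entropy Sampling and \\ Extractors with Short Seeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A string has \emph{unpredictability entropy} $h$ if no small circuit guesses it from the side information with probability above $2^{-h}$. The known proofs of min-entropy sampling, and of extraction with a short seed, do not apply to this notion when the side information is quantum. They need either an inefficient measurement or many copies of the adversary's state.

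We give three reductions that need only one copy. They are non-uniform circuits that run the adversary forwards and backwards polynomially many times. The first two concern a uniform sample of $k=o(n)$ bits from an $n$-bit string of constant unpredictability entropy rate $c$. We show that for every constant $\eta>0$ the sample can be hashed to $(c-\eta)k$ pseudorandom bits with error $2^{-\Omega(k)}$, and that it cannot be guessed with probability above $(1-H^{-1}(c)+o(1))^k$. Both rates are optimal, even without side information. The third reduction works at every entropy level. It gives an explicit strong extractor with a seed of length polylogarithmic in $n/\eps$ that turns all but $O(\log(n/\eps))$ bits of unpredictability entropy into pseudorandom bits with error $\eps$, losing a factor $\poly(n/\eps)$ in the circuit size.

Our results also give bounds for $k$-out-of-$n$ random access codes in which the encoded string is only computationally hidden from the decoder.
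\end{abstract}

\section{Introduction}

Suppose that a user holds a long secret $x \in \{0,1\}^n$, and that an adversary has obtained a quantum state $Q$ that depends on it. To derive a short key without reading all of $x$, the user samples $k$ positions and hashes them. Against classical adversaries this method was analyzed by Nisan and Zuckerman \cite{NZ96} and by Vadhan \cite{Vad04}, who showed that the sample has almost the same min-entropy rate as $x$. K\"onig and Renner \cite{KR11} proved this relative to quantum knowledge when large blocks are sampled. Wullschleger \cite{Wul10} extended their result to single bits, and also bounded the probability of guessing the sample. Dupuis, Fawzi and Wehner \cite{DFW15} improved that bound. Such bounds generalize the lower bounds for \emph{random access codes} by Nayak \cite{Nay99} and by Ben-Aroya, Regev and de~Wolf \cite{BRW08}.

Now suppose that a public key belonging to $x$ is known. Then the min-entropy of $x$ may be zero, and none of these results applies. What remains is that $x$ is hard to guess for small circuits, i.e., that it has \emph{unpredictability entropy} \cite{HLR07}. To make use of this, we must turn an efficient attack on the sample into an efficient attack on $x$.

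Classically, this is the task of list-decoding algorithms \cite{GL89,STV01,IJK06,IJKW10}. They run the adversary many times on the same side information. A quantum adversary may destroy $Q$ in the first run, and we cannot prepare a new copy without knowing $x$. The proofs in \cite{DV10,DPVR12,Wul10} do use list-decodable codes, but they pass to quantum adversaries by a theorem of K\"onig and Terhal \cite{KT08}, whose measurement is not efficient in general. The proofs in \cite{KR11,DFW15} likewise use operators defined from the density matrix of $Q$. Techniques that repair the state of an adversary \cite{CMSZ21,BBK22} need a way to check its answers, which we do not have.

One classical decoder is known to survive. Adcock and Cleve \cite{AC02} recover $x$ from a predictor for the inner product $y \cdot x$ with a single run forwards and backwards. Computational entropies relative to quantum knowledge were studied by Chen et al.\ \cite{CCLVW17} and by Avidan and Arnon \cite{AA25}, who extract from unpredictability entropy by means of the inner product. But the inner product reads the whole string, and its seed has $n$ bits. As far as we know, neither a sampling theorem nor an extractor with a polylogarithmic seed has been available in this setting.

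\subsection{Contribution}

We give two sampling theorems and an extractor for unpredictability entropy. We write $P^s_{\guess}$ for the best guessing probability of a quantum circuit of size $s$ that is given one copy of the side information, and $H^s_{\min} := -\log P^s_{\guess}$. Circuits are non-uniform, and $\poly$ stands for a suitable polynomial that depends at most on the constant $\eta$ below. Throughout, $\rho_{XQ}$ is a cq-state with $X \in \{0,1\}^n$, and $T$ is an independent uniform subset of $[n]$ of size $k \geq 1$.

First, we show that sampling preserves the rate at which a key can be extracted (Theorem~\ref{thm:rate} in Section~\ref{sec:rate}).

\begin{corollary} \label{cor:rate}
For every $\eta \in (0,1)$ there is a $\kappa>0$ such that the following holds. Let $c \leq 1$, $k \leq \kappa n$, $2^{-\kappa k} \leq \eps \leq \frac12$ and $1 \leq \ell \leq (c-\eta)k$, and let $Y$ be a uniform binary $\ell \times k$ matrix. If $H^{s \cdot \poly(n)}_{\min}(X \mid Q) \geq cn$, then $Y X_T$ is $(s,\eps)$-pseudorandom given $T$, $Y$ and $Q$.
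\end{corollary}

The rate $c$ is best possible, as shown by a string in which $cn$ bits are uniform and the others are fixed. The reduction runs the adversary on a sequence of nearly disjoint samples. The difficulty is to show that enough of the state survives all these runs.

Second, we bound the probability of guessing the sample (Theorem~\ref{thm:guess} in Section~\ref{sec:guess}). Here the reduction runs the adversary on a superposition of sequences of samples.

\begin{corollary} \label{cor:guess}
Let $(2k+1)/n \leq c \leq 1$. If $H^{s \cdot \poly(n)}_{\min}(X \mid Q) \geq cn$, then
\[ P^s_{\guess}(X_T \mid TQ) \leq \Big( 1 - H^{-1}\Big(c - \frac{2k}{n}\Big) \Big)^k \;.\]
\end{corollary}

For constant $c$ and $k = o(n)$, the sample therefore has entropy rate at least $-\log(1-H^{-1}(c)) - o(1)$, which is optimal. This is the rate that Bellare, Kane and Rogaway \cite{BKR16} found for classical leakage from a uniform string. Both corollaries include unbounded adversaries as the case $s = \infty$. In that case the rate proved in \cite{Wul10} for the guessing probability is $H^{-1}(c/2)/6$.

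These two results are of interest when the entropy is large. Our third result (Theorem~\ref{thm:bit} in Section~\ref{sec:ext}) needs only logarithmic entropy. It replaces the inner product by a bit with a seed of length $O(\log n \log(n/\eps))$, and gives part (a) of the next corollary. Part (b) follows from Theorem~\ref{thm:guess}, and shows that the locally computable extractor of De and Vidick \cite{DV10} works for unpredictability entropy.

\begin{corollary} \label{cor:ext}
Let $2 \leq \ell \leq n$ and $0 < \eps \leq \frac12$. In both of the following cases there is a function $\ext: \{0,1\}^n \times \{0,1\}^d \to \{0,1\}^\ell$, computable in polynomial time and with $d = O(\log^3 n \log^2(n/\eps))$, such that for a uniform seed $Y$,
\[ H^{s \cdot \poly(n/\eps)}_{\min}(X \mid Q) \geq h \quad \Longrightarrow \quad \text{$\ext(X,Y)$ is $(s,\eps)$-pseudorandom given $Y$ and $Q$.} \]
\begin{enumerate}
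\item[(a)] $h = \ell + O(\log(n/\eps))$.
\item[(b)] $h = \ell + \eta n + O(\log(n/\eps))$ for any constant $\eta \in (0,1)$, and every output bit is the XOR of $O(\log(n/\eps))$ bits of $X$. Here the hidden constants depend on $\eta$.
\end{enumerate}
\end{corollary}

In Section~\ref{sec:rac} we apply Corollary~\ref{cor:guess} to random access codes.

\section{Preliminaries}

Logarithms are to base 2. $H$ is the binary entropy function, and $H^{-1}$ is its inverse with values in $[0,\frac12]$. We identify subsets of $[n] := \{1,\dots,n\}$ with vectors in $\F_2^n$. We write $|x|$ for the Hamming weight of $x$, and $x_T$ for its restriction to $T$. A cq-state has the form $\rho_{XQ} = \sum_x P_X(x) \ketbra{x}{x} \otimes \rho_x$.

A \emph{circuit} consists of arbitrary two-qubit gates, may use ancillas in the state $\ket 0$, and ends with a measurement of its output qubits. Its \emph{size} $s \geq 1$ is the number of gates. $P^s_{\guess}(X \mid Q)$ is the largest probability with which a circuit of size at most $s$ outputs $X$ on input $Q$. A string $Z$ is \emph{$(s,\eps)$-pseudorandom} given $Q$ if every such circuit distinguishes $\rho_{ZQ}$ from $\tau_Z \otimes \rho_Q$ with advantage less than $\eps$, where $\tau_Z$ is fully mixed. A circuit predicts a bit with \emph{bias} $\beta$ if it is right with probability $(1+\beta)/2$.

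Let $A$ be a circuit with a classical input $y$ and a quantum input $Q$. We may assume that $y$ is only read. Then $A$ is a unitary $A_y$ on $Q$ and the ancillas, followed by a projective measurement $\{\Pi_g\}$. Its POVM on $Q$ is $E^y_g := \bra 0 A_y^\dagger \Pi_g A_y \ket 0$. A \emph{call} is an application of $A_y$ or $A_y^\dagger$, where $y$ may be in superposition. The following two operations each take two calls and fresh ancillas.
\begin{itemize}
\item A \emph{measuring query} applies $A_y$, copies the output, and applies $A_y^\dagger$. The branch in which the copy is $g$ and the ancillas return to $\ket 0$ applies the operator $E^y_g$ to $Q$.
\item If the output is one bit, a \emph{phase query} applies $A_y$, the phase $(-1)^g$, and $A_y^\dagger$. The branch in which the ancillas return to $\ket 0$ applies $O_y := E^y_0 - E^y_1$ to $Q$.
\end{itemize}
The success probability of a circuit is at least that of any one of its branches, so we never need to postselect. By Jensen's inequality, any Hermitian operators $M(x)$ satisfy
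\begin{equation} \label{eq:jensen}
\Ex \tr\big(\rho_X M(X)^{2r}\big) \geq \big( \Ex \tr(\rho_X M(X)) \big)^{2r}
\end{equation}
for all integers $r \geq 1$.

\begin{lemma}[\cite{AC02}] \label{lem:AC}
If $A$ predicts $y \cdot X$ from $Q$ and a uniform $y \in \F_2^n$ with bias $\beta$, then a circuit with two calls and $O(n)$ other gates outputs $X$ with probability at least $\beta^2$.
\end{lemma}

\begin{proof}
Make a phase query on the uniform superposition over $y$, apply the Hadamard transform and measure. The branch with outcome $x$ and clean ancillas applies $M(x) = \Ex_y (-1)^{y \cdot x} O_y$. Now use (\ref{eq:jensen}).
\end{proof}

The usual hybrid argument runs the distinguisher only once, so it holds for quantum side information without change.

\begin{lemma}[Yao] \label{lem:yao}
If $Z \in \{0,1\}^\ell$ is not $(s,\eps)$-pseudorandom given $Q$, then for some $i$ a circuit of size $s + O(\ell)$ predicts $Z_i$ from $Z_1, \dots, Z_{i-1}$ and $Q$ with bias at least $2\eps/\ell$.
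\end{lemma}

The next lemma is the two-constant theorem (see Section 4.3 in \cite{Ran95}) for the unit disc slit along $[1-\xi,1]$. The number $\omega$ is the harmonic measure of the slit as seen from $0$.

\begin{lemma} \label{lem:two}
For every $\xi \in (0,1)$ there is an $\omega \in (0,1)$ such that every complex polynomial $F$ with $|F(z)| \leq 1$ for all $|z| \leq 1$ satisfies
\[ \max_{z \in [1-\xi,1]} |F(z)| \geq |F(0)|^{1/\omega}\;.\]
\end{lemma}

\section{Sampling Preserves the Entropy Rate} \label{sec:rate}

In this section we assume that $X_T$ can be guessed with the help of $\ell$ bits of advice. We want to cover $[n]$ by about $n/k$ samples, and to pay for the advice once per sample. Measuring queries on \emph{independent} samples are easy to analyze, as in Unruh's rewinding lemma \cite{Unr12}, because the average of the product of the operators is a power of their average. But $n/k$ independent samples miss a constant fraction of the positions.

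The following lemma allows us to correlate a constant number of factors in any way, if we add a little noise. It plays the role that reverse hypercontractivity \cite{MORSS06} has for non-negative functions. Estimates like Lemma~\ref{lem:two} were used to bound polynomials from below near $1$ in \cite{BEK99}.

Let $\Omega = [b]^K$ with the uniform distribution. For $w \in \Omega$ and $z \in [0,1]$, let $w^z$ be obtained by keeping each coordinate of $w$ with probability $z$ and resampling it otherwise. All these choices are independent.

\begin{lemma} \label{lem:product}
Let $\xi$ and $\omega$ be as in Lemma~\ref{lem:two}. For $w \in \Omega$ let $G(w)$ be an operator of norm at most $1$, let $\bar G := \Ex_w G(w)$, and let $\ket \psi$ be a unit vector. Let $W_1, \dots, W_g$ have any joint distribution in which each $W_j$ is uniform on $\Omega$. Then there are $z_1, \dots, z_g \in [1-\xi,1]$ such that
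\[ \big| \Ex \bra\psi G(W_g^{z_g}) \cdots G(W_1^{z_1}) \ket\psi \big| \geq \big| \bra\psi \bar G^g \ket\psi \big|^{\omega^{-g}} \;.\]
\end{lemma}

\begin{proof}
Let $G = \sum_{S \subseteq [K]} G_S$ be the Efron--Stein decomposition, i.e., $G_S$ collects the terms of the Fourier expansion over $\mathbb Z_b^K$ whose character has support $S$. For $z \in \mathbb C$ let $G^{(z)} := \sum_S z^{|S|} G_S$. Then $G^{(0)} = \bar G$. For $z \in [0,1]$ we have $G^{(z)}(w) = \Ex G(w^z)$, which has norm at most $1$. For a fixed vector $\phi$ the functions $w \mapsto G_S(w)\phi$ are orthogonal, so for all complex $|z| \leq 1$,
\begin{equation} \label{eq:disc}
\Ex_w \| G^{(z)}(w) \phi \|^2 = \sum_S |z|^{2|S|} \Ex_w \|G_S(w)\phi\|^2 \leq \Ex_w \|G(w) \phi\|^2 \leq \|\phi\|^2\;.
\end{equation}
Define the polynomial
\[ F(z_1,\dots,z_g) := \Ex \bra\psi G^{(z_g)}(W_g) \cdots G^{(z_1)}(W_1) \ket\psi\;.\]
On $[0,1]^g$ it equals the expectation in the statement, and $F(0,\dots,0) = \bra\psi \bar G^g \ket\psi$.

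We choose $z_g, z_{g-1}, \dots, z_1$ in this order. Assume that $z_{j+1}, \dots, z_g \in [1-\xi,1]$ have been chosen, and let $F_j(z) := F(0,\dots,0,z,z_{j+1},\dots,z_g)$. The factors to the left of $G^{(z)}(W_j)$ have norm at most $1$. The vector $\phi = \bar G^{j-1} \ket\psi$ to its right is not random. So (\ref{eq:disc}) gives
\[ |F_j(z)| \leq \Ex \|G^{(z)}(W_j) \phi\| \leq 1 \qquad \text{for } |z| \leq 1\;.\]
By Lemma~\ref{lem:two} there is a $z_j \in [1-\xi,1]$ with $|F_j(z_j)| \geq |F_j(0)|^{1/\omega}$. Since $F_{j-1}(0) = F_j(z_j)$, the statement follows after $g$ steps.
\end{proof}

\begin{theorem} \label{thm:rate}
For every $\eta \in (0,1)$ there is a $\kappa > 0$ such that the following holds for $\ell \leq k \leq \kappa n$. Let $\adv(x,T) \in \{0,1\}^\ell$ be any function. Assume that a circuit $A$ outputs $X_T$ on input $T$, $\adv(X,T)$ and $Q$ with probability at least $2^{-\kappa k}$. Then there is a circuit with at most $2n/k$ calls and $\poly(n)$ other gates that outputs $X$ on input $Q$ with probability greater than
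\[ 2^{-(\ell/k + \eta) n}\;.\]
\end{theorem}

\begin{proof}
Let $\xi := \eta/8$ and $g := \lceil 1/\xi \rceil$, let $\omega$ be given by Lemma~\ref{lem:two}, and let $\kappa := \min(\xi/g,\ \xi^2 \omega^g)$. Put $b := \lfloor n/k \rfloor$, $a := \lfloor b/g \rfloor \geq 1$ and $r := ag$. Then
\[ 0 \leq n - rk \leq gk \leq \xi n \qquad \text{and} \qquad n \geq 1/\kappa \geq 1/\xi^2\;.\]

As in the proof of Theorem~3 in \cite{Wul10}, we first arrange the positions at random. If we choose $k$ disjoint \emph{rows} of $b$ positions uniformly, and then one uniform position in each row, we get a uniform set of size $k$. So we can fix the rows such that $A$ succeeds with probability $p \geq 2^{-\kappa k}$ when $T$ consists of one uniform position from each row. From now on we regard $T$ as an element of $[b]^k$.

Let $\ket\psi$ be a purification of $\rho_{XQ}$, and let
\[ N_T := \sum_x \ketbra{x}{x} \otimes E^{T,\adv(x,T)}_{x_T}\;, \qquad N := \Ex_T N_T\;.\]
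Then $0 \leq N_T \leq 1$ and $\bra\psi N \ket\psi = p$. An element $w$ of $\Omega := [b]^{ka}$ is a list of $a$ samples $T_1, \dots, T_a$, and we let $G(w) := N_{T_a} \cdots N_{T_1}$. Then $\bar G = N^a$. Since $N \geq 0$, Jensen's inequality gives
\[ \bra\psi \bar G^g \ket\psi = \bra\psi N^r \ket\psi \geq p^r \geq 2^{-\kappa n}\;.\]

Next we construct $g$ lists that are uniform but use disjoint sets of positions. Draw $W'_1, \dots, W'_g$ independently from $\Omega$, and treat each row separately as follows. Every list uses at most $a$ positions of the row, and $ag \leq b$. So we can apply to each list a permutation of the row, chosen such that different lists then use disjoint positions. After that we apply one uniform permutation of the row to all lists. Call the results $W_1, \dots, W_g$. The list $W_j$ has the same pattern of repeated positions as $W'_j$, and it is uniform given that pattern. Hence it is uniform on $\Omega$.

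Let $z_1, \dots, z_g$ be given by Lemma~\ref{lem:product}, and let $T_1, \dots, T_r$ be the samples in $W_1^{z_1}, \dots, W_g^{z_g}$. Then
\begin{equation} \label{eq:norm}
\Ex \| N_{T_r} \cdots N_{T_1} \ket\psi \| \geq 2^{-\kappa n \omega^{-g}} \geq 2^{-\xi^2 n}\;.
\end{equation}
Call one of the $rk$ coordinates \emph{lost} if it is resampled, or if in $W'_j$ it repeats an earlier coordinate of the same row. The coordinates that are not lost are distinct positions. Given the past, each coordinate is lost with probability at most $\xi + a/b \leq 2\xi$. So the number of lost coordinates is dominated by a binomial variable with parameters $n$ and $2\xi$. By Hoeffding's inequality it exceeds $3\xi n$ with probability at most $e^{-2\xi^2 n}$. In all other cases the samples miss at most $4\xi n$ positions of $[n]$.

The norm in (\ref{eq:norm}) is never larger than $1$. Hence there are fixed samples $T_1, \dots, T_r$ that miss at most $4 \xi n$ positions and satisfy
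\[ \| N_{T_r} \cdots N_{T_1} \ket\psi \| \geq 2^{-\xi^2 n} - e^{-2\xi^2 n} \geq 2^{-2\xi^2 n}\;,\]
where we used $\xi^2 n \geq 1$. Our circuit makes a measuring query for each of these samples, each time with uniformly random advice, and guesses the missing bits at random. For every $x$, all advice strings are right with probability $2^{-\ell r}$. The circuit therefore outputs $X$ with probability at least
\[ 2^{-\ell r} \cdot \| N_{T_r} \cdots N_{T_1} \ket\psi \|^2 \cdot 2^{-4\xi n} \geq 2^{-(\ell/k + 4\xi^2 + 4\xi) n} > 2^{-(\ell/k + \eta)n}\;. \qedhere\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Let $\kappa_0$ be the constant of Theorem~\ref{thm:rate}. Choose $\kappa \leq \kappa_0/4$ so small that $k^2 \leq 2^{\kappa_0 k/2}$ for all $k \geq 1/\kappa$. The condition on $\eps$ implies $k \geq 1/\kappa$.

Assume that $YX_T$ is not pseudorandom. By Lemma~\ref{lem:yao}, some bit $i$ of it can be predicted from the earlier ones with bias at least $2\eps/\ell$. Fix all rows of $Y$ except the $i$th such that the bias does not decrease. The earlier bits are now a function of $X$ and $T$, which we take as the advice. By Lemma~\ref{lem:AC}, $X_T$ can be guessed from $T$, the advice and $Q$ with probability at least $4\eps^2/\ell^2 \geq 2^{-\kappa_0 k}$. Theorem~\ref{thm:rate} then gives a circuit of size $s \cdot \poly(n)$ that guesses $X$ with probability greater than $2^{-cn}$, a contradiction.
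\end{proof}

\section{A Sampling Theorem from Parity Predictors} \label{sec:guess}

Theorem~\ref{thm:rate} says nothing about probabilities below $2^{-\kappa k}$. To find the right exponent we follow \cite{BRW08,Wul10} and pass from the sample to the XOR of a random subset of it. We then need a version of Lemma~\ref{lem:AC} for sparse parities.

The idea is to add up $r$ sparse parities, and to erase the summands once their sum is known. Erasing a register in order to obtain interference is the principle of Regev's reduction \cite{Reg09} and of decoded quantum interferometry \cite{JSW24}. High powers of the adversary's success operator are also used in the study of quantum advice \cite{Liu23}. In our case the summands are far from unique, so we erase them by undoing the preparation of their conditional distribution.

For a distribution $\mu$ on $\F_2^n$, let $\hat\mu(e) := \Ex_{S \sim \mu} (-1)^{S \cdot e}$. We call $\mu$ \emph{symmetric} if $\mu(S)$ depends only on $|S|$.

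\begin{lemma} \label{lem:parity}
Let $\mu$ be symmetric, and assume that $A$ predicts $S \cdot X$ from $Q$ and an independent $S \sim \mu$ with bias $\beta$. For every integer $r \geq 1$ there is a circuit with $2r$ calls and $\poly(n,r)$ other gates that outputs $X$ on input $Q$ with probability at least
\[ \frac{\beta^{2r}}{\sum_{e \in \F_2^n} \hat\mu(e)^{2r}}\;.\]
\end{lemma}

\begin{proof}
Let $\mu_j$ be the distribution of the sum of $j$ independent samples from $\mu$. The circuit does the following.
\begin{enumerate}
\item Prepare $\sum_U \mu_r(U) \ket U / \|\mu_r\|_2$.
\item Controlled on $U$, prepare in a second register the state
\[ \sum_{S_1 \oplus \dots \oplus S_r = U} \sqrt{\frac{\mu(S_1) \cdots \mu(S_r)}{\mu_r(U)}}\ \ket{S_1, \dots, S_r}\;.\]
\item Make phase queries on $S_1, \dots, S_r$, in this order.
\item Apply the inverse of Step 2.
\item Apply the Hadamard transform to the first register and output it.
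\end{enumerate}
Consider the branch in which the output is $x$, and the second register and all ancillas return to $\ket 0$. It applies to $Q$ the operator
\[ \sum_U \frac{(-1)^{U \cdot x}}{2^{n/2}} \frac{\mu_r(U)}{\|\mu_r\|_2} \sum_{S_1 \oplus \dots \oplus S_r = U} \frac{\mu(S_1) \cdots \mu(S_r)}{\mu_r(U)}\, O_{S_r} \cdots O_{S_1} = \frac{M(x)^r}{2^{n/2} \|\mu_r\|_2}\;,\]
where $M(x) := \Ex_{S \sim \mu} (-1)^{S \cdot x} O_S$. This operator is Hermitian and $\Ex \tr(\rho_X M(X)) = \beta$. By Parseval's identity, $2^n \|\mu_r\|_2^2 = \sum_e \hat\mu(e)^{2r}$. The bound on the probability now follows from (\ref{eq:jensen}).

It remains to implement Steps 1 and 2. Given $U$ and $S_1, \dots, S_{j-1}$, let $V := U \oplus S_1 \oplus \dots \oplus S_{j-1}$. Then $S_j$ takes the value $S$ with probability $\mu(S) \mu_{r-j}(V \oplus S)/\mu_{r-j+1}(V)$. Since all $\mu_j$ are symmetric, this depends only on $j$, $|V|$, $|S \cap V|$ and $|S \setminus V|$. We prepare $S_j$ bit by bit. The conditional probability that the next bit is $1$ depends only on $j$, on $|V|$, on the current bit of $V$, and on four counters: the number of positions treated so far inside and outside of $V$, and the number of ones placed in each part. The counters can be computed and uncomputed reversibly. There are $\poly(n,r)$ cases, so one controlled rotation for each case prepares the qubit exactly. The amplitudes in Step 1 depend only on $|U|$, so the same method applies there.
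\end{proof}

\begin{theorem} \label{thm:guess}
Let $0 < \gamma < \frac12$. In both of the following cases, the new circuit makes $2r$ calls and has $\poly(n,k,r)$ other gates, where $r \leq 1 + \frac{n}{2k} \ln \frac1\gamma$.
\begin{enumerate}
\item[(a)] If $A$ outputs $X_T$ on input $T$ and $Q$ with probability at least $(1-\gamma)^k$, then there is a circuit that outputs $X$ on input $Q$ with probability at least
\[ (1-\gamma)^{2k}\, 2^{-H(\gamma) n}\;.\]
\item[(b)] If $A$ predicts $X_{i_1} \oplus \dots \oplus X_{i_k}$ from $Q$ and independent uniform $i_1, \dots, i_k \in [n]$ with bias at least $(1-2\gamma)^k$, then there is a circuit that outputs $X$ on input $Q$ with probability at least
\[ \tfrac12 (1-2\gamma)^{2k}\, 2^{-H(\gamma) n}\;.\]
\end{enumerate}
\end{theorem}

\begin{proof}
In case (a), let $\mu$ be the distribution of a uniform subset $S$ of $T$. Given $S$, we choose a uniform $T \supseteq S$ of size $k$, run $A$, and output the XOR of its guesses on $S$. A uniform subset of $T$ contains an odd number of wrong guesses with probability $\frac12$, unless there is no wrong guess. So the bias of this predictor equals the success probability of $A$. For the same reason,
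\[ \hat\mu(e) = \Pr[e_T = 0] \leq (1-|e|/n)^k\;.\]
In case (b), let $\mu$ be the distribution of the sum of $k$ independent uniform unit vectors, so that $\hat\mu(e) = (1-2|e|/n)^k$. Given $S$, we sample the $k$ unit vectors conditioned on their sum, as in Step 2 above, and run $A$. In both cases the random choices are made by preparing a superposition, so we obtain a circuit to which Lemma~\ref{lem:parity} applies.

Let $\alpha := 1$ in case (a) and $\alpha := 2$ in case (b), and put
\[ \theta := 1-\alpha\gamma\;, \qquad \lambda := \ln\frac{1-\gamma}{\gamma}\;, \qquad D := \frac{\theta \lambda n}{\alpha}\;, \qquad r := \Big\lceil \frac{D}{2k} \Big\rceil\;.\]
For $|e| \leq n/\alpha$, the inequality $y \leq \exp(y-1)$ with $y = (1-\alpha|e|/n)/\theta$ gives
\[ \hat\mu(e)^{2r} \leq (1-\alpha|e|/n)^{D} \leq \theta^D \exp\big(-\lambda(|e| - \gamma n)\big)\;.\]
Furthermore,
\[ \sum_{e \in \F_2^n} \exp\big(-\lambda(|e|-\gamma n)\big) = \Big(\frac{1-\gamma}{\gamma}\Big)^{\gamma n} \Big(\frac{1}{1-\gamma}\Big)^n = 2^{H(\gamma) n}\;.\]
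In case (b), complementing $e$ does not change $\hat\mu(e)^{2r}$. So in both cases
\[ \sum_e \hat\mu(e)^{2r} \leq \alpha\, \theta^D\, 2^{H(\gamma) n}\;.\]
The bias satisfies $\beta^{2r} \geq \theta^{2rk} \geq \theta^{D+2k}$, and Lemma~\ref{lem:parity} gives the probability $\theta^{2k} 2^{-H(\gamma)n}/\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:guess}]
Let $\gamma := H^{-1}(c-2k/n) < \frac12$. From $1/n \leq H(\gamma) \leq 2\sqrt\gamma$ we get $\ln(1/\gamma) = O(\log n)$. If a circuit of size $s$ guessed $X_T$ with probability at least $(1-\gamma)^k$, then by Theorem~\ref{thm:guess} a circuit of size $s \cdot \poly(n)$ would guess $X$ with probability at least $(1-\gamma)^{2k}\, 2^{2k - cn} > 2^{-cn}$.
\end{proof}

To see that the rate is optimal, fix $\gamma \in (0,\frac12)$ and let $X$ be uniform among the strings of weight $\lfloor \gamma n \rfloor$, with no side information. Its min-entropy is $H(\gamma) n - O(\log n)$. For $k = o(n)$, the guess $X_T = 0$ is right with probability at least $(1-\gamma-k/n)^k = (1-\gamma-o(1))^k$.

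\section{Extractors with Short Seeds} \label{sec:ext}

The reductions above succeed with exponentially small probability. For low entropies we need a decoder that hardly disturbs the state. We use the low-degree extension of $x$ and its restriction to a random curve. As in the decoders of Sudan, Trevisan and Vadhan \cite{STV01} and of Impagliazzo, Jaiswal, Kabanets and Wigderson \cite{IJKW10}, wrong answers are filtered out by comparing them with the value at one random point. The new step is to show that the filtered answers at different points are all described, up to a small error, by \emph{the same operator up to its sign}. These signs can be measured one after the other.

Let $n \geq 2$ and $m := \lceil \log n \rceil$, and let $\F$ be a field of characteristic $2$ and size $q > 3m$. We identify $[n]$ with a subset of $\{0,1\}^m$. Let $f_x : \F^m \to \F$ be the multilinear polynomial with $f_x(i) = x_i$ for $i \in [n]$ that vanishes on the rest of $\{0,1\}^m$. A \emph{curve} is a map $\Gamma: \F \to \F^m$ whose coordinates are polynomials of degree at most $3$. The values of a uniform curve at any four points are uniform and independent. The polynomial $f_x \circ \Gamma$ has degree at most $3m$, and we write its coefficients as a string of $(3m+1)\log q$ bits. For a string $y$ of the same length, let
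\[ \ext_1(x;\Gamma,y) := y \cdot (f_x \circ \Gamma) \in \F_2\;.\]
The seed $(\Gamma,y)$ has $(7m+1) \log q$ bits.

For every curve $\Gamma$ let $\{E^\Gamma_g\}$ be a POVM whose outcomes $g$ are the polynomials of degree at most $3m$. For $u,v \in \F^m$, $w \in \F$ and $\chi : \F \to \{\pm1\}$, define
\begin{equation} \label{eq:B}
B(u,v,w,\chi) := \Ex_{a,b,\Gamma} \ \sum_{g:\, g(b) = w} \chi(g(a))\, E^\Gamma_g\;,
\end{equation}
where $(a,b)$ is a uniform pair of distinct elements of $\F$, and $\Gamma$ is uniform subject to $\Gamma(a) = u$ and $\Gamma(b) = v$. This operator is Hermitian and has norm at most $1$.

\begin{lemma} \label{lem:sign}
Fix $x$, $\chi$ and a unit vector $\phi$ on $Q$ and a reference system. Let $f := f_x$ and $N := \Ex_\Gamma E^\Gamma_{f \circ \Gamma}$. For independent uniform $u$ and $v$,
\[ \Ex_{u,v} \big\| \big( B(u,v,f(v),\chi) - \chi(f(u)) N \big) \phi \big\| \leq \delta := \frac{2+\sqrt{3m}}{\sqrt q}\;.\]
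\end{lemma}

\begin{proof}
We get the same joint distribution of $(u,v,a,b,\Gamma)$ if we choose a uniform curve $\Gamma$ independently of $(a,b)$, and put $u := \Gamma(a)$ and $v := \Gamma(b)$. Separating the term $g = f \circ \Gamma$ in (\ref{eq:B}), we have
\[ B(u,v,f(v),\chi) = \chi(f(u)) N_{u,v} + R_{u,v}\;, \qquad N_{u,v} := \Ex\big[E^\Gamma_{f \circ \Gamma} \mid u,v\big]\;.\]

Let $R^+_{u,v}$ be the same sum as $R_{u,v}$, with all signs replaced by $+1$. Then $0 \leq R^+_{u,v} \leq 1$. By the Cauchy--Schwarz inequality, $|\langle \phi', R_{u,v} \phi\rangle|^2 \leq \langle \phi', R^+_{u,v} \phi'\rangle \langle \phi, R^+_{u,v} \phi\rangle$ for every $\phi'$, and hence $\|R_{u,v}\phi\|^2 \leq \langle \phi, R^+_{u,v} \phi\rangle$. A polynomial $g \neq f \circ \Gamma$ agrees with $f \circ \Gamma$ in at most $3m$ points, and $b$ is uniform and independent of $\Gamma$. Therefore $\Ex R^+_{u,v} \leq 3m/q$, and
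\[ \Ex \|R_{u,v}\phi\| \leq \sqrt{3m/q}\;.\]

Now let $h(u,v) := (N_{u,v} - N)\phi$, which has mean zero, and let $\nu^2 := \Ex \|h(u,v)\|^2$. Put $\bar h(\Gamma) := \Ex_{a,b} h(\Gamma(a),\Gamma(b))$. If two pairs $(a,b)$ and $(a',b')$ have no common element, then $h(\Gamma(a),\Gamma(b))$ and $h(\Gamma(a'),\Gamma(b'))$ are independent. Two independent pairs have a common element with probability at most $4/q$. Hence $\Ex \|\bar h(\Gamma)\|^2 \leq 4\nu^2/q$, and
\[ \nu^2 = \Ex \big\langle h(u,v), E^\Gamma_{f \circ \Gamma} \phi \big\rangle = \Ex_\Gamma \big\langle \bar h(\Gamma), E^\Gamma_{f \circ \Gamma}\phi \big\rangle \leq \frac{2\nu}{\sqrt q}\;.\]
So $\Ex \|h(u,v)\| \leq \nu \leq 2/\sqrt q$. The statement follows from the triangle inequality.
\end{proof}

We use two standard algorithms. If a Hermitian $B$ is the block of a unitary in which the ancillas start and end in $\ket 0$, then a controlled $e^{itB}$ can be implemented with error $\zeta$ by $O(1+|t| + \log(1/\zeta))$ controlled uses of this unitary and its inverse, and polynomially many other gates \cite{LC19,GSLW19}. Phase estimation with a clock of dimension $L$ has an error of at least $\Delta$ with probability $O(1/(\Delta L))$ (Section 5.2 in \cite{NC00}).

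\begin{theorem} \label{thm:bit}
For every $n \geq 2$ and $\beta \in (0,1]$ there is a field size $q = \poly(n/\beta)$ such that the following holds. If $A$ predicts $\ext_1(X;\Gamma,y)$ from $Q$ and a uniform seed $(\Gamma,y)$ with bias at least $\beta$, then there is a circuit with $\poly(n/\beta)$ calls and other gates that outputs $X$ on input $Q$ with probability at least $\beta^2/(4q)$.
\end{theorem}

\begin{proof}
Let $p := \beta^2$. By Lemma~\ref{lem:AC} there is a circuit $A'$ that outputs $f_X \circ \Gamma$ on input $\Gamma$ and $Q$ with probability at least $p$. Let $\{E^\Gamma_g\}$ be its POVM. The operator in (\ref{eq:B}) is a block of the following unitary. Prepare the uniform superposition over $(a,b,\Gamma)$ and run $A'$. If $g(b) = w$ apply the phase $\chi(g(a))$, and otherwise flip an extra ancilla. Then undo $A'$ and the preparation. To control this unitary it suffices to control its middle step.

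Fix distinct non-zero $t_0, \dots, t_m \in \F$. By interpolation there are $\lambda_0, \dots, \lambda_m \in \F$ such that $x_i = \sum_j \lambda_j f_x(i + t_j z)$ for all $x$, all $i \in [n]$ and all $z \in \F^m$. Let $\pi : \F \to \F_2$ be an $\F_2$-linear map with $\pi(1) = 1$, and let $\chi_j(w) := (-1)^{\pi(\lambda_j w)}$. Then
\begin{equation} \label{eq:bits}
(-1)^{x_i} = \prod_{j=0}^m \sigma_{ij}\;, \qquad \text{where } \sigma_{ij} := \chi_j(f_x(i + t_j z))\;.
\end{equation}

The decoder chooses $z, v \in \F^m$ and $w \in \F$ uniformly. For each of the $J := n(m+1)$ pairs $(i,j)$ in turn, it runs phase estimation on $Q$ for the Hamiltonian
\[ B_{ij} := B(i + t_j z, v, w, \chi_j)\;,\]
and takes the sign of the estimate as its guess for $\sigma_{ij}$. It then computes its output by (\ref{eq:bits}). Each estimation uses a fresh clock in a uniform superposition of the $L$ times $-\frac{L-1}{2}, -\frac{L-1}{2}+1, \dots, \frac{L-1}{2}$, where $L$ is a power of two. This is the usual procedure, shifted so that the set of times is symmetric.

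Fix $x$ and let $N$ be as in Lemma~\ref{lem:sign}. We condition on $w = f_x(v)$. This event has probability $1/q$ and leaves $z$ and $v$ uniform and independent. We compare the decoder with an \emph{ideal run}, in which every $B_{ij}$ is replaced by $\sigma_{ij} N$.

The ideal run acts on $Q$ only through functions of $N$, so its outcomes are distributed as if we had first measured $N$. Since $0 \leq N \leq 1$, the eigenvalue is at least $p/2$ with probability at least $\tr(\rho_x N) - p/2$. In that case each sign is wrong with probability $O(1/(pL))$. We choose $L = O(J/p^2)$ such that all $J$ signs are then right except with probability $p/8$. So the ideal run outputs $x$ with probability at least
\[ \tr(\rho_x N) - 5p/8\;.\]

To compare the two runs, we purify $\rho_x$ and postpone all measurements of the clocks. The distance between the final vectors is at most the sum, over the $J$ steps, of the distance between the real and the ideal step, both applied to the vector reached by the ideal run so far. This distance depends on that vector only through its reduced state on $Q$. An ideal step maps the reduced state $\rho$ to the average of $e^{\mathrm i t\sigma_{ij} N} \rho\, e^{-\mathrm i t\sigma_{ij} N}$ over the times $t$. Since the set of times is symmetric, this does not depend on $\sigma_{ij}$. Hence the reduced state before each step of the ideal run does not depend on $z$ and $v$. Let $\phi$ be a fixed purification of it. By Duhamel's formula we have, for every $|t| \leq L/2$,
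\[ \big\| \big(e^{\mathrm i t B_{ij}} - e^{\mathrm i t \sigma_{ij} N}\big) \phi \big\| \leq \int_{-L/2}^{L/2} \big\| (B_{ij} - \sigma_{ij} N)\, e^{\mathrm i t' N} \phi \big\| \, dt'\;.\]
The right-hand side does not depend on $t$, so it bounds the distance for the whole step. The point $i + t_j z$ is uniform and independent of $v$. By Lemma~\ref{lem:sign}, the expectation of the right-hand side is at most $L\delta$. So the success probabilities of the two runs differ by at most $JL\delta$.

We choose $q = \poly(n/\beta)$ such that $JL\delta \leq p/16$, and we simulate the Hamiltonians with total error at most $p/16$. The average of $\tr(\rho_x N)$ over $x$ is the success probability of $A'$, which is at least $p$. So the decoder outputs $X$ with probability at least
\[ \frac1q \Big( p - \frac{5p}8 - \frac p{16} - \frac p{16} \Big) = \frac{p}{4q}\;. \qedhere\]
\end{proof}

To get many output bits we use Trevisan's construction \cite{Tre01}, in the same way as \cite{DPVR12}. Raz, Reingold and Vadhan \cite{RRV02} construct in polynomial time, for all $t$ and $\ell \geq 2$, sets $S_1, \dots, S_\ell \subseteq [d]$ of size $t$ with $d = O(t^2 \log \ell)$ and $\sum_{j<i} 2^{|S_i \cap S_j|} \leq \ell$ for all $i$.

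\begin{proof}[Proof of Corollary~\ref{cor:ext}]
Given a one-bit function $C$ with a seed of $t$ bits, let the $i$th bit of $\ext(x,Y)$ be $C(x,Y_{S_i})$. Assume that the output is not $(s,\eps)$-pseudorandom. By Lemma~\ref{lem:yao}, some bit $i$ can be predicted from the earlier ones with bias at least $\beta := 2\eps/\ell$. Fix the bits of $Y$ outside of $S_i$ such that the bias does not decrease. For $j<i$, the $j$th output bit is now a function of $X$ and $Y_{S_i \cap S_j}$. The truth tables of these functions of $Y_{S_i \cap S_j}$ form a string $\adv(X)$ of at most $\ell$ bits. So a circuit of size $s + \poly(\ell,d)$ predicts $C(X,Y_{S_i})$ from $Y_{S_i}$ and the side information $(\adv(X),Q)$ with bias at least $\beta$. If from this we can guess $X$ with probability $P$, then by choosing the advice at random we can guess $X$ from $Q$ with probability at least $2^{-\ell} P$.

For (a), let $C := \ext_1$. Then $t = O(\log n \log(n/\eps))$, and Theorem~\ref{thm:bit} gives $P \geq 1/\poly(n/\eps)$.

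For (b), pad $X$ with zeros to a length $n' < 2n$ that is a power of two. Let $\gamma := H^{-1}(\eta/2)$, and let $k = O(\log(n/\eps))$ be the smallest integer with $(1-2\gamma)^k \leq \beta$. Let $C$ be the XOR of $k$ independent uniform positions, so that $t = k \log n'$. Theorem~\ref{thm:guess}(b) gives $P \geq \frac12 (1-2\gamma)^2 \beta^2\, 2^{-\eta n}$.

In both cases $2^{-\ell} P > 2^{-h}$ for a suitable constant in the definition of $h$, which contradicts the assumption on $X$.
\end{proof}

\section{Lower Bounds for Random Access Codes} \label{sec:rac}

In a $k$-out-of-$n$ random access code, a uniform string $X$ is encoded into $m$ qubits, from which $X_T$ has to be guessed. The min-entropy of $X$ given the encoding is at least $n-m$. So for $m + 2k < n$, Corollary~\ref{cor:guess} with $s = \infty$ bounds the success probability by
\[ \Big( 1 - H^{-1}\Big(1 - \frac{m+2k}{n}\Big) \Big)^k\;.\]
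For $k=1$ this is Nayak's bound, up to two qubits. If $m/n \in (0,1)$ is constant and $k = o(n)$, the base of the exponential is attained asymptotically by storing the nearest word of a classical covering code.

Because the reduction is efficient, a similar bound holds if the decoder also has side information $Q$ from which $X$ is hard to compute, even if $Q$ determines $X$. Let the encoding $M$ consist of $m$ qubits, which may be entangled with $Q$. Averaging over the $4^m$ Pauli operators on $M$ shows that $\rho_{XQM} \leq 4^m \rho_{XQ} \otimes \tau_M$. So a circuit that guesses $X$ loses at most a factor $4^m$ if we replace $M$ by the fully mixed state. If $H^{s \cdot \poly(n)}_{\min}(X \mid Q) \geq h$ and $2m + 2k + 1 \leq h \leq n$, Corollary~\ref{cor:guess} therefore gives
\[ P^s_{\guess}(X_T \mid TQM) \leq \Big( 1 - H^{-1}\Big(\frac{h - 2m - 2k}{n}\Big) \Big)^k\;.\]

\section{Open Problems}

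Theorem~\ref{thm:rate} needs a uniform sample, and our constant $\kappa$ is at least exponentially small in $1/\eta$. We do not know whether an efficient reduction exists for every averaging sampler, or with $\kappa$ polynomial in $\eta$.

Theorem~\ref{thm:bit} uses the structure of one particular code. Can every efficiently list-decodable binary code be decoded from one copy of the side information, in polynomial time and with inverse polynomial probability? This would be a computational form of the theorem of K\"onig and Terhal, and it would shorten the seed in Theorem~\ref{thm:bit} to $O(\log(n/\beta))$.

\end{document}
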